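# On the Hardness of Finding Reconstruction Failures of Cycle-Consistent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Cycle-consistent networks should translate between two data spaces and reconstruct each input after a round trip. When the dimensions differ, topology forces every continuous pair of translators to fail on some input. We show that these failures can be made hard to find, whatever the translators are meant to do on the data. Given any two ReLU translators between cubes of dimensions $d,k\ge 3$, we construct a randomized modification in polynomial time. It moves the output at each fixed input by at most $\epsilon$ in expectation. Yet finding an input with reconstruction error above $\epsilon$ is PPAD-hard, even with access to all weights. For comparable dimensions and errors averaged over pixels, the hardness survives adversarial noise of size polynomial in $\epsilon$, and the networks are uniformly close to maps with dimension-free Lipschitz overhead. Conversely, for $d>k$ and $\epsilon<1/2$, finding a failure in the uniform norm lies in PPAD. This computational form of invariance of dimension is PPAD-complete for $k\ge3$, UEOPL-hard for $k=2$, and solvable in polynomial time for $k=1$.

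## 1 Introduction

CycleGAN [2] learns two translators, $F:\mathcal X\to\mathcal Y$ and $G:\mathcal Y\to\mathcal X$, from unpaired data. Adversarial losses match the distributions. A cyclic loss asks that $G(F(x))\approx x$ and $F(G(y))\approx y$, and is meant to keep the translations faithful. In practice, networks can satisfy it by hiding the input in an imperceptible part of the output [3]. This is called *self-attack*, and training against noise is a proposed defense [4].

Chakrabarty and Das [1] argue that successful translation in both directions brings cycle-consistency with it, with no restriction on the dimensions. Their reconstruction guarantee compares the laws of $x$ and $G(F(x))$, so it does not say that an image comes back as itself. The pointwise version meets a topological obstacle. For $d>k$, every continuous pair between $[0,1]^d$ and $[0,1]^k$ has an input with mean error per pixel at least $\frac12(1-k/d)$. Discarding $d-k$ pixels does equally well.

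However, neither a test nor a training procedure sees the true worst case. They see only inputs that an algorithm can produce. We ask whether two-way translation can be made cycle-consistent on all such inputs. Our results are as follows.

- Any two ReLU translators with $d,k\ge3$ can be changed by an arbitrarily small expected amount so that every reconstruction failure solves a prescribed PPAD instance. Dimension two works with UEOPL in place of PPAD [Theorem (1)].
- If PPAD is hard on average and $d,k\ge3$, no efficient adversary finds a failure, even given the weights. The Wasserstein translation errors grow by at most $\epsilon$ in expectation [Corollary (1)].
- For comparable dimensions and per-pixel error, the construction tolerates adversarial noise of size polynomial in $\epsilon$. Up to an exponentially small uniform error, its Lipschitz overhead is dimension-free [Theorem (2)].
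- For $d>k$, finding a large failure lies in PPAD, and is easy if $k=1$. So the hardness assumption cannot be dropped, and dimension one must be excluded [Theorem (3), Corollary (2)].

In particular, passing every efficient search for reconstruction failures does not show that a translator is faithful.

## 2 Related work

Moriakov *et al.* [5] described the many exact solutions of the CycleGAN problem. Khrulkov and Oseledets [6] proved approximate universality of cycle models between manifolds of equal dimension. Batson *et al.* [7] studied topological obstructions to autoencoding. Kvalheim and Sontag [8] showed that an autoencoder with enough latent dimensions can be accurate outside a set of small measure, but in general not everywhere. Badger [9] linked adversarial examples to changes of dimension. These works do not address the complexity of finding the exceptional inputs. Computational hardness has been used to obtain robustness [10] and to conceal backdoors [11] in classifiers. Our marker digit resembles the hidden triggers of Sahai and Waters [12].

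We build on the hard Brouwer functions of Chen and Deng [14] and Rubinstein [15], which follow [13, 24]. The closest technical result is that of Gao *et al.* [17]. They show that finding just three colours in a small simplex of a high-dimensional Sperner colouring is PPAD-complete, at exponentially small scales. The case $s=1$ of our Lemma (2) is a close relative, and both proofs reuse one hard instance at shrinking scales. At constant scale, Rubinstein's theorem gives a gap in a small fixed fraction of the coordinates. Lemma (2) raises this fraction arbitrarily close to one. Our staggered roundings adapt the shifted grids of Kolmogorov and Ostrand [23]. Computational versions of planar curve crossing were studied in [18].

## 3 Preliminaries

### 3.1 Notations

Let $I=[0,1]$, $\mathcal X=I^d$ and $\mathcal Y=I^k$. Norms and inner products are normalized: on $\mathbb R^D$, $\|z\|_p^p=\frac1D\sum_i|z_i|^p$ and $\langle z,z'\rangle=\frac1D\sum_i z_iz_i'$. Thus $\|\cdot\|_1\le\|\cdot\|_2\le\|\cdot\|_\infty$. Write $\mathrm{clip}_a(t)=\max\{-a,\min\{a,t\}\}$. Scalar functions act on vectors coordinatewise.

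ReLU networks have rational weights, may use skip connections, and have their outputs clipped to the target cube. Algorithms exchange rational points. A map is *efficient* if its Lipschitz constant is $2^{\mathrm{poly}}$ and it can be evaluated to $B$ bits in time polynomial in $B$ and the input size.

### 3.2 Problem setup

Fix a norm $\|\cdot\|$ and let $W_1$ be the corresponding Wasserstein distance. For laws $\mu$ on $\mathcal X$ and $\nu$ on $\mathcal Y$, the objective with Lipschitz critics is

$$\mathcal L_{cyc}(F,G)+\lambda_1W_1(\mu,G_\#\nu)+\lambda_2W_1(\nu,F_\#\mu),$$

where $\mathcal L_{cyc}=\mathbb E_\mu\|G(F(x))-x\|+\mathbb E_\nu\|F(G(y))-y\|$. We hold the pair to a stricter standard than a small average.

**Definition 1** (Violation). *An $(\epsilon,\sigma)$-violation is a pair $(x,y)\in\mathcal X\times\mathcal Y$ such that*

$$\|y-F(x)\|\le\sigma\ \text{ and }\ \|G(y)-x\|>\epsilon,$$

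*or such that $\|x-G(y)\|\le\sigma$ and $\|F(x)-y\|>\epsilon$. When $\sigma=0$, we call it an $\epsilon$-violation.*

The adversary thus chooses both the input and the noise added between the two translators.

## 4 Theoretical analysis

### 4.1 Hard instances

An **End-of-Line** instance consists of circuits $S,P:\{0,1\}^n\to\{0,1\}^n$ with $P(0)=0\ne S(0)$. A solution is an $x$ with $P(S(x))\ne x$, or with $S(P(x))\ne x\ne0$. This problem is complete for PPAD [13].

A **UniqueEOPL** instance also has a circuit for an integer potential $V\ge0$ with $V(0)=0$. It admits two further kinds of solution:

- an $x\ne S(x)$ with $P(S(x))=x$ and $V(S(x))\le V(x)$;
- distinct $x,x'$, neither fixed by $S$, with $V(x)=V(x')$ or $V(x)<V(x')<V(S(x))$.

This problem is complete for UEOPL, a subclass of PPAD [19]. We say that an object *yields a solution* if one can be computed from it in polynomial time.

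**Fact 1.** *From an End-of-Line instance one obtains an efficient map $f:I^m\to I^m$, $\Lambda$-Lipschitz in $\|\cdot\|_2$, such that every $u$ with $\|f(u)-u\|_2\le2\gamma$ yields a solution. One may take either of the following.*

*(a) $m=2$ and $\Lambda,1/\gamma\le2^{\mathrm{poly}(n)}$ [14].*

*(b) $m=O(n)$, with $\Lambda$ and $\gamma$ absolute constants. Evaluating $f$ to any precision, and recovering the solution, take $\mathrm{poly}(n)$ calls to $S$ and $P$ [15, Section 3; see also 16].*

The next lemma is the familiar sampling argument for Brouwer circuits [21, 25].

**Lemma 1.** *For an efficient map between cubes, a ReLU network within uniform distance $2^{-B}$ can be constructed in polynomial time.*

### 4.2 Continuous rounding

A continuous map cannot round every vector to integers. Our main tool is a map that rounds almost all coordinates of every vector that an algorithm can find.

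**Definition 2** (Spread matrix). *A matrix $A\in\mathbb R^{D\times m}$ is $(s,c)$-spread if, for every $v$, we have $\|Av\|_2\le\|v\|_2$ and at most $s$ indices satisfy $|(Av)_i|<c\|v\|_2$.*

**Lemma 2** (Continuous rounding). *Let $f:I^m\to I^m$ be $\Lambda$-Lipschitz in $\|\cdot\|_2$, and let $A\in\mathbb R^{D\times m}$ be $(s,c)$-spread. Let $\gamma>0$, $0<\beta\le\min\{1,cs/D\}$ and $T=\lceil64/\beta^2\rceil$. There is an explicit map $R:\mathbb R^D\to\mathbb R^D$, evaluated with $T$ calls to $f$, with these properties.*

*(a) $\lfloor z_i\rfloor\le R(z)_i\le\lceil z_i\rceil$ for all $z$ and $i$.*

*(b) Its $\|\cdot\|_2$-Lipschitz constant is at most $(32/\beta)^{T+1}\big(1+\frac{2(1+\Lambda)}{\beta c\gamma}\big)^T$.*

*(c) If at least $2s$ coordinates of $R(z)$ are not integers, then one of the points $u$ at which $f$ was called satisfies $\|f(u)-u\|_2\le\gamma$.*

**Lemma 3.** *(a) The $D\times2$ matrix with rows $\frac12(1,i/D)$, $i=1,\dots,D$, is $(1,\frac1{6D})$-spread.*

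*(b) For each $\alpha\in(0,1)$ there is $c>0$ such that, whenever $m\le\alpha D/4$, an efficiently samplable rational matrix is $(\lceil\alpha D\rceil,c)$-spread with probability $1-2^{-\Omega(D)}$.*

With the function in Fact (1), the point in Lemma (2)(c) yields a solution. The factor two in Fact (1) leaves room for finite precision. Parts (a) of Fact (1) and Lemma (3) therefore give an efficient $R$ for which even two non-integer coordinates yield a solution. Parts (b) give an $R$ with Lipschitz constant depending only on $\alpha$, for which more than $3\alpha D$ non-integer coordinates yield a solution.

### 4.3 Translation guarantees

**Theorem 1.** *Let $d,k\ge3$ and $\epsilon\in(0,1)$, and use the norm $\|\cdot\|_\infty$. Suppose we are given ReLU networks $F_0:\mathcal X\to\mathcal Y$ and $G_0:\mathcal Y\to\mathcal X$, and an End-of-Line instance. In time polynomial in their sizes and in $\log(1/\epsilon)$, one can construct ReLU networks $F,G$, depending on a random integer $\tau$, such that:*

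*(i) for every $x$ and $y$, $\ \mathbb E_\tau\|F(x)-F_0(x)\|\le\epsilon$ and $\ \mathbb E_\tau\|G(y)-G_0(y)\|\le\epsilon$;*

*(ii) for every $\tau$, each $\epsilon$-violation of $(F,G)$ yields a solution of the instance.*

*If $\min(d,k)=2$, the same holds with a UniqueEOPL instance.*

No relation between $F_0$ and $G_0$ is assumed. The proof uses a way of hiding one vector, the payload, inside another, the cover.

**Definition 3** (Channel). *A channel with tolerance $\delta$ and noise level $\sigma\le\delta$ consists of maps $E:I^q\times I^p\to I^q$ and $h,\kappa:I^q\to I^p$, depending on a random $\tau$, such that:*

*(C1) $\|E(y,x)-y\|_\infty\le\delta$ for all $y,x$;*

*(C2) $\mathbb E_\tau\|\kappa(y)\|\le\delta$ for all $y$;*

*(C3) every triple $(y,x,y')$ with $\|y'-E(y,x)\|\le\sigma$ and $\|h(y')-x\|+\|\mathbf 1-\kappa(y')\|>\delta$ yields a solution.*

Here $E$ hides the payload, $h$ reads it, and $\kappa$ signals that a payload is present.

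**Lemma 4.** *For every $p\ge1$ and $\delta\in(0,1)$, there is an efficient channel for $\|\cdot\|_\infty$ with tolerance $\delta$ and noise level $2^{-\mathrm{poly}}$ in each of these cases: (a) $q\ge3$, from an End-of-Line instance; (b) $q=2$, from a UniqueEOPL instance.*

*Proof of Theorem 1.* Take a channel $(E_Y,h_Y,\kappa_Y)$ with covers in $\mathcal Y$ and payloads in $\mathcal X$. Take a second channel $(E_X,h_X,\kappa_X)$ with the roles reversed. Give both tolerance $\epsilon/4$ and a common noise level $\sigma$.

By Lemma (1), replace all six maps by ReLU networks within uniform distance $\min\{\epsilon/8,\sigma/2\}$. By the triangle inequality, these networks form channels with tolerance $\delta=\epsilon/2$ and noise level $\sigma/2$. Define

$$\tilde F=F_0+\mathrm{clip}_{\kappa_X}(h_X-F_0),\qquad \tilde G=G_0+\mathrm{clip}_{\kappa_Y}(h_Y-G_0).$$

Each coordinate of $\tilde G$ lies between those of $G_0$ and $h_Y$. Since $|h_Y-G_0|\le1$, we have coordinatewise

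$$|\tilde G-G_0|\le\kappa_Y,\qquad|\tilde G-h_Y|\le\mathbf 1-\kappa_Y. \tag{1}$$

The same holds for $\tilde F$. Now set

$$F(x)=E_Y(\tilde F(x),x),\qquad G(y)=E_X(\tilde G(y),y). \tag{2}$$

Each translator thus hides its input in its output. When the input already carries a payload, that payload becomes the visible output.

By (C1) and (1), $\|F(x)-F_0(x)\|\le\delta+\|\kappa_X(x)\|$. Taking expectations and using (C2) gives (i) for $F$. The case of $G$ is symmetric.

For (ii), suppose $\|y-F(x)\|\le\sigma/2$. By (C1) and (1),

$$\|G(y)-x\|\le\delta+\|\mathbf 1-\kappa_Y(y)\|+\|h_Y(y)-x\|.$$

If the left side exceeds $\epsilon=2\delta$, then (C3) applies to the triple $(\tilde F(x),x,y)$ and yields a solution. The other cycle is symmetric. $\square$

All remaining proofs are in the Appendix. To obtain a single network that resists attack, we use the following assumption. It follows from the subexponential hardness of learning with errors [22].

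**Assumption 1.** *There is an efficiently samplable distribution of End-of-Line instances, indexed by $n$, that every polynomial-size algorithm solves with probability negligible in $n$.*

**Corollary 1** (Reconstruction against efficient adversaries). *Under Assumption (1), let $d,k\ge3$. Let $\log(1/\epsilon)$ and the sizes of $F_0,G_0$ be polynomial in $n$. Apply Theorem (1) to a sampled instance. Then every polynomial-size adversary, given the weights of $F$ and $G$, finds an $\epsilon$-violation with negligible probability. For all laws $\mu,\nu$,*

$$\mathbb E\,W_1(\nu,F_\#\mu)\le W_1(\nu,F_{0\#}\mu)+\epsilon,$$

*and likewise for $G$. If $\mu,\nu$ are samplable by polynomial-size circuits, then also $\mathbb E\,\mathcal L_{cyc}(F,G)\le2\epsilon+\mathrm{negl}(n)$.*

The networks of Theorem (1) can be extremely sensitive to noise. When the dimensions are comparable, this is avoidable.

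**Theorem 2.** *Fix $\epsilon\in(0,1)$ and an integer $\rho\ge1$. There are constants $L,c_0,c_1>0$, depending only on $\epsilon$ and $\rho$, for which the following holds. Let $1/\rho\le d/k\le\rho$ and $\sigma=(\epsilon/128)^{\rho+3}$, and use the norm $\|\cdot\|_1$.*

*Given ReLU networks $F_0,G_0$, a precision $B$, and an End-of-Line instance on $n\le c_0k$ bits, one can construct ReLU networks $F,G$ in polynomial time, using a random matrix and a random integer $\tau$. With probability $1-2^{-\Omega(k)}$ over the matrix:*

*(i) for every $x$ and $y$, $\ \mathbb E_\tau\|F(x)-F_0(x)\|_1\le\epsilon$ and $\ \mathbb E_\tau\|G(y)-G_0(y)\|_1\le\epsilon$;*

*(ii) for every $\tau$, each $(\epsilon,\sigma)$-violation yields a solution;*

*(iii) $F,G$ are uniformly within $2^{-B}$ of maps $F^*,G^*$ that also satisfy (i) and (ii), and whose $\|\cdot\|_2$-Lipschitz constants are at most $L(1+\mathrm{Lip}\,F_0)$ and $L(1+\mathrm{Lip}\,G_0)$.*

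*Moreover, let $F^*,G^*$ be built from a suitable random oracle instance, and let $k$ be large. Any algorithm that evaluates them at most $2^{c_1k}$ times finds an $(\epsilon,\sigma)$-violation with probability at most $2^{-c_1k}$.*

The last statement needs no complexity assumption. It concerns Lipschitz maps, which need not be small networks.

**Remark 1** (Self-attack). The authors of [1] ask how far a self-attacking translator departs from its reference map. By Theorem (2), an expected departure of $\epsilon$ is enough to carry the whole input to accuracy $\epsilon$, even if $F_0$ is many-to-one. The hidden copy survives adversarial noise of size $(\epsilon/128)^{\rho+3}$.

For $d>k$, this exponent cannot be lowered below $d/k$. Let the noise round $F(x)$ to a grid with at most $(2/\sigma)^k$ points. A $\|\cdot\|_1$-ball of radius $\epsilon$ has volume at most $(2e\epsilon)^d$. Hence, for any translators and $4(2e\epsilon)^{d/k}\le\sigma\le1$, a uniform $x$ gives an $(\epsilon,\sigma)$-violation with probability at least $1-2^{-k}$.

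### 4.4 Cycle consistency analysis

The failures that we have hidden are present and large. Finding them is no harder than End-of-Line.

**Theorem 3.** *Let $d>k$ and $\eta\in(0,\frac12)$, and let $F,G$ be ReLU networks.*

*(a) There is an $x$ with $|G(F(x))_i-x_i|\ge\frac12-\eta$ for at least $d-k$ indices $i$. Finding such an $x$ is in PPAD.*

*(b) If $k=1$, an $x$ with $\|G(F(x))-x\|_\infty\ge\frac12-\eta$ can be found in polynomial time.*

By uniform approximation and compactness, (a) gives the bound $\frac12(1-k/d)$ quoted in the introduction for all continuous pairs.

**Corollary 2** (Complexity of invariance of dimension). *Fix $d>k\ge1$ and $\epsilon\in(0,\frac12)$. Consider the problem of finding an $\epsilon$-violation, in $\|\cdot\|_\infty$, of a given pair of ReLU networks. It is*

- *solvable in polynomial time if $k=1$;*
- *UEOPL-hard and in PPAD if $k=2$;*
- *PPAD-complete if $k\ge3$.*

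## 5 Conclusion and Future Work

If PPAD is hard on average, two-way translation in dimensions at least three can be made pointwise cycle-consistent on all inputs that an efficient adversary can find. This holds although topology guarantees failures, and although the original translators may be unrelated. The results have three limits.

**Training:** The networks are constructed explicitly. We do not claim that gradient descent produces them, and the constant $L$ is very large.

**Stronger critics:** Translation is preserved in Wasserstein distance, not in total variation. A critic that reads fine digits can detect the payload.

**Dimension two:** We do not determine the exact complexity of the case $k=2$.

## Appendix

***Proof of Lemma (1).*** Let the domain be $I^a$. Choose a dyadic step $g=2^{-\mathrm{poly}}$ so that moving the input by $g$ in $\|\cdot\|_\infty$ changes the output by at most $2^{-B-1}$. Consider the $2a+1$ points $x+\frac{jg}{2a+1}\mathbf 1$, for $0\le j\le2a$.

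Successive comparisons with steep ramps extract the binary digits of each point, rounded down to the grid of step $g$. The digits are exact unless a coordinate is within $g/(8a+4)$ of a multiple of $g$. Each coordinate is that close for at most one $j$. So at least $a+1$ extractions are exact.

After each extraction, simulate with ReLU gates a Boolean circuit that clips the grid point to the cube and evaluates the map to $B+1$ bits. A majority of the results lie within $2^{-B}$ of the true value. So does their coordinatewise median, which a sorting network of min and max gates computes. $\square$

***Proof of Lemma (2).*** Let $\pi$ be the nearest-point projection onto $I^m$, and let $A^*$ be the adjoint of $A$ for the normalized inner products. Put $\xi(t)=t-\lfloor t\rfloor-\frac12$, so that $|\xi(t)|$ is the distance from $t$ to $\mathbb Z+\frac12$. Let $\phi$ be the odd function equal to $t$ on $[0,2]$, to $4-t$ on $[2,4]$, and to $0$ on $[4,\infty)$. Set $\theta_t=(\beta/32)^t$.

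Starting from $z^0=z$, define for $t=1,\dots,T$

$$a^t=\phi\big(\xi(z^{t-1})/\theta_t\big),\qquad u^t=\tfrac2\beta A^*a^t,\qquad v^t=u^t-f(\pi u^t),$$

$$z^t=z^{t-1}+\theta_t\,\mathrm{clip}_1\!\Big(\frac{Av^t}{c\gamma}\Big).$$

Obtain $R(z)$ from $z^T$ by rounding each coordinate to the nearest integer, except within distance $6\theta_{T+1}$ of $\mathbb Z+\frac12$, where we interpolate linearly.

The total movement from stage $t$ onwards satisfies

$$\|z^T-z^{t-1}\|_\infty\le2\theta_t. \tag{3}$$

In particular, each coordinate moves by at most $1/16$ before the final rounding. That rounding is monotone and sends points within $1/4$ of an integer to that integer. This proves (a).

Since $4\theta_t<\frac12$, the map $z^{t-1}\mapsto a^t$ is continuous and $1/\theta_t$-Lipschitz. Both $A$ and $A^*$ have norm at most one. Hence each stage is $\big(1+\frac{2(1+\Lambda)}{\beta c\gamma}\big)$-Lipschitz. The final rounding is $1/\theta_{T+1}$-Lipschitz, which proves (b).

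For (c), define the nested sets

$$U_t=\{i:|\xi(z_i^T)|<6\theta_t\},\qquad t=1,\dots,T+1.$$

The non-integer coordinates of $R(z)$ are exactly $U_{T+1}$. Suppose $|U_{T+1}|\ge2s$. By the pigeonhole principle, some $t\le T$ satisfies

$$|U_t\setminus U_{t+1}|\le D/T\le\beta^2D/64.$$

Fix this $t$, write $a,u,v$ for $a^t,u^t,v^t$, and suppose that $\|v\|_2\ge\gamma$. We bound $\langle a,Av\rangle$ by splitting the indices into three groups.

1. If $i\notin U_t$, then (3) gives $|\xi(z_i^{t-1})|\ge4\theta_t$. So $a_i=0$.

2. The indices in $U_t\setminus U_{t+1}$ have $|a_i|\le2$. By Cauchy–Schwarz, they contribute at most $2\cdot\frac\beta8\|Av\|_2\le\frac\beta4\|v\|_2$.

3. If $i\in U_{t+1}$, then by (3), $z_i^t$ is within $8\theta_{t+1}=\beta\theta_t/4$ of a half-integer. So $z_i^{t-1}$ is within $2\theta_t$ of that half-integer, where $\phi$ acts linearly. Therefore
$$a_i=-\mathrm{clip}_1\big((Av)_i/(c\gamma)\big)+e_i,\qquad|e_i|\le\beta/4.$$
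The errors $e_i$ contribute at most $\frac\beta4\|v\|_2$. The first terms all contribute nonpositively. Since $|U_{t+1}|\ge2s$, at least $s$ of these indices have $|(Av)_i|\ge c\|v\|_2\ge c\gamma$. Their first terms contribute at most $-\frac{cs}D\|v\|_2\le-\beta\|v\|_2$.

Summing gives $\langle a,Av\rangle\le-\frac\beta2\|v\|_2$, that is, $\langle u,v\rangle\le-\|v\|_2$. On the other hand, $\|f\|_2\le1$ gives

$$\langle u,v\rangle=\|v\|_2^2+\langle f(\pi u),v\rangle>-\|v\|_2.$$

This contradiction shows that $\|v\|_2<\gamma$. Since $\pi$ is nonexpansive and fixes $f(\pi u)$, we get $\|\pi u-f(\pi u)\|_2<\gamma$. $\square$

***Proof of Lemma (3).*** (a) We have $|(Av)_i|\le\frac12(|v_1|+|v_2|)\le\|v\|_2$. Suppose two indices satisfy $|(Av)_i|<c\|v\|_2$, with $c=1/(6D)$. Subtracting gives $|v_2|<4cD\|v\|_2$, and then $|v_1|<6cD\|v\|_2$. So $\|v\|_\infty<\|v\|_2$, which is impossible.

(b) Take independent $N(0,\frac1{9m})$ entries. The standard Gaussian operator-norm bound gives $\|A\|\le1$ with probability at least $1-e^{-D/2}$. Choose a $c\sqrt{\alpha/2}$-net of the unit sphere with at most $(5/(c\sqrt\alpha))^m$ points.

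Suppose $\|A\|\le1$ and some unit vector $v$ has more than $\alpha D$ indices with $|(Av)_i|<c$. By Markov's inequality, its nearest net point $v'$ has more than $\alpha D/2$ indices with $|(Av')_i|<2c$. For a fixed $v'$, the latter inequalities are independent events of probability at most $5c$ each. A union bound gives probability at most

$$\Big(\frac5{c\sqrt\alpha}\Big)^{\alpha D/4}2^D(5c)^{\alpha D/2}=2^D\Big(\frac{125c}{\sqrt\alpha}\Big)^{\alpha D/4}.$$

This is at most $2^{-D}$ for small $c=c(\alpha)$. Halving the matrix and rounding its entries to polynomially many bits preserves the conclusion with $c/4$. $\square$

**A digit code.** All our channels use the following code. Let $N$ be the least power of two with $N\ge8/\delta$. Let $\tau$ be uniform on $\{0,\dots,N-1\}$. For $r$ payload digits, put $\Delta=N^{-(r+2)}$. For real $a_0,\dots,a_r\in[0,N-1]$, define

$$w(a)=a_0N^{r+1}+\tau N^r+\sum_{l=1}^ra_lN^{r-l},\qquad\mathrm{code}(a)=\Delta\big(w(a)+\tfrac12\big).$$

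For $|e|\le\frac14$, the number $\mathrm{code}(a)+e\Delta$ lies in $[a_0/N,(a_0+1)/N]$. Hence, for $y\in I$,

$$|a_0-(N-1)y|\le1\quad\Longrightarrow\quad|\mathrm{code}(a)+e\Delta-y|\le2/N. \tag{4}$$

We also need readers $\mathrm{dig}_l,\mathrm{mark}:I\to I$. Write an integer $w\in[0,N^{r+2})$ with $r+2$ digits in base $N$. On $\Delta[w+\frac14,w+\frac34]$, let $\mathrm{dig}_l$ be its $(l+2)$-th digit divided by $N-1$. On the same interval, let $\mathrm{mark}$ indicate whether its second digit is $\tau$. Interpolate linearly between these intervals and extend by constants at the ends.

The readers are efficient and $2/\Delta$-Lipschitz, and $\mathbb E_\tau\,\mathrm{mark}(t)=1/N$ for every $t$. Suppose all $a_l$ are integers and $|a_l-(N-1)x_l|\le1$. Then, within $\Delta/4$ of $\mathrm{code}(a)$,

$$\mathrm{mark}=1\quad\text{and}\quad|\mathrm{dig}_l-x_l|\le2/N\le\delta/4. \tag{5}$$

***Proof of Lemma (4)(a).*** Take $r=p$. Let $R$ be the rounding map from parts (a) of Fact (1) and Lemma (3), and put

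$$z=R\big((N-1)(y_1,y_2,y_3,x)\big).$$

For $j=1,2,3$, let $J_j=[\frac j4,\frac j4+\frac1{16}]$. On $[0,1]$, let $\omega_j$ equal $0$ to the left of $J_j$, equal $1$ to its right, and be linear on it. Extend it by $\omega_j(t+1)=\omega_j(t)+1$. Define

$$E_j(y,x)=\mathrm{code}\big(\omega_j(z_j),\omega_j(z_4),\dots,\omega_j(z_{p+3})\big)\quad(j\le3),$$

and $E_j(y,x)=y_j$ for $j>3$. Let $h_i(y')$ be the median of $\mathrm{dig}_i(y'_j)$ over $j\le3$. Let every coordinate of $\kappa(y')$ be the median of $\mathrm{mark}(y'_j)$ over $j\le3$.

Both $R$ and $\omega_j$ preserve each interval between consecutive integers, so (4) gives (C1). Also $\mathbb E_\tau\|\kappa(y')\|_\infty\le3/N$, which gives (C2).

If $z$ has two or more non-integer coordinates, we obtain a solution. Otherwise, its non-integer coordinate, if any, lies in at most one of the sets $J_j+\mathbb Z$. At least two of the three codes then have integer digits. By (5) and the median, $\kappa=\mathbf 1$ and $\|h-x\|_\infty\le\delta/4$ at $E(y,x)$. The readers are $2^{\mathrm{poly}}$-Lipschitz, so (C3) follows for some $\sigma=2^{-\mathrm{poly}}$. $\square$

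With two cover coordinates there is no majority. The reader must be told which copy to trust, and the next lemma provides that signal.

**Lemma 5.** *From a UniqueEOPL instance one obtains efficient $1$-periodic maps $b_1,b_2:\mathbb R\to[-\frac1{16},\frac1{16}]^2$ and an efficient $\mathbb Z^2$-periodic map $\chi:\mathbb R^2\to I$ with the following property. Every $t$ with*

$$\chi\big((t,0)+b_1(t)\big)\ne1\quad\text{or}\quad\chi\big((0,t)+b_2(t)\big)\ne0$$

*yields a solution.*

*Proof.* **The list.** Give $x\in\{0,1\}^n$ the label $2^nV(x)+x$, an integer in $[0,M)$ with $M=2^{\mathrm{poly}}$. Call the label $v$ of $x$ *listed* if $S(x)\ne x$. All other integers are unlisted. For listed $v$, let $v^+$ and $v^-$ be the labels of $S(x)$ and $P(x)$. The label $0$ is listed.

We claim that, unless we obtain a solution, $v^+$ is listed and larger than $v$. Indeed, we may assume $P(S(x))=x$ and $V(S(x))>V(x)$. If $S(x)$ were fixed by $S$, it would then be an End-of-Line solution. Moreover, any listed label strictly between $v$ and $v^+$ gives a solution of the last kind, together with $x$ or $S(x)$.

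For $v\ne0$, we may assume $S(P(x))=x$. Then $v^-$ is listed and has successor $v$, so the same statements apply to it. Call a pointer $v^\pm$ *defective* if these local checks already produce a solution.

**Two disjoint sets.** Over the interval $[0,4M]$, draw black horizontal segments at heights $0$ and $2$, and white ones at heights $-1$ and $1$. For each listed $v$:

- delete $(4v+2,4v+4)$ at height $0$, and add the black segment $\{4v+2\}\times[0,2]$;
- delete $(4v+1,4v+3)$ at height $1$, and add the white segment $\{4v+3\}\times[-1,1]$.

Colour the rest of the horizontal axis, outside $[0,4M]$, black. Colour white the vertical axis below $(0,-1)$, the path

$$(4M,1)\to(4M+1,1)\to(4M+1,3)\to(0,3),$$

and the vertical axis above $(0,3)$. The two sets are disjoint unions of unit grid segments. So their uniform distance is at least one.

**Two walks.** The black walk arrives and leaves along the horizontal axis. Its $v$-th leg goes from $(4v,0)$ to $(4v+4,0)$. The leg is straight if $v$ is unlisted or $v^+$ is defective. Otherwise it passes through

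$$(4v+2,0),\quad(4v+2,2),\quad(4v^++2,2),\quad(4v^++2,0).$$

The white walk arrives from below at $(0,-1)$, and continues through $(3,-1)$ and $(3,1)$ to $(4,1)$. For $v\ge1$, its $v$-th leg goes from $(4v,1)$ to $(4v+4,1)$. The leg is straight if $v$ is unlisted or $v^-$ is defective. Otherwise it passes through

$$(4v^-+3,1),\quad(4v^-+3,-1),\quad(4v+3,-1),\quad(4v+3,1).$$

After its last leg, the walk leaves along the white path drawn above.

A leg can leave its own colour in only two ways. Its pointer may be defective, or it may cross the gap of a listed label strictly between $v$ and $v^\pm$. The index of the leg and the position of the point reveal a solution in both cases. An approximate parameter suffices, since one can check the neighbouring legs and columns.

**Rescaling.** Shrink the picture by $K=160M$, so that the modified part lies in $[-\frac1{32},\frac1{32}]^2$. Restrict it to $[-\frac12,\frac12]^2$ and repeat it periodically. Parametrize the walks piecewise linearly, giving all legs equal time. Do this so that they equal $(t,0)$ and $(0,t)$, respectively, when $\frac1{32}\le|t|\le\frac12$. Let $b_1,b_2$ be their displacements from these lines, and put

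$$\chi=\max\{0,\,1-K\,\mathrm{dist}_\infty(\cdot,\text{black set})\}.$$

Then $\chi=1$ on the black set and $\chi=0$ on the white set. Each of the three maps is evaluated by inspecting a bounded number of labels. $\square$

***Proof of Lemma (4)(b).*** The circuits $S,P$ form an End-of-Line instance, and its solutions also solve the UniqueEOPL instance. Use it to build $R$, and put $z=R((N-1)(y_1,y_2,x))$. For $j=1,2$, let

$$w_j=w\big(\omega_j(z_j),\omega_j(z_3),\dots,\omega_j(z_{p+2})\big).$$

Let $\psi_j$ be the periodic trapezoid equal to $1$ on $J_j+\mathbb Z$ and to $0$ at distance at least $1/16$ from that set. The two supports are disjoint and avoid the integers. With $\ell_j=\max_i\psi_j(z_i)$, define

$$E(y,x)=\Delta\Big[(w_1,w_2)+(\tfrac12,\tfrac12)+\ell_1b_1(w_1)+\ell_2b_2(w_2)\Big].$$

To read $y'$, put $\bar\chi=\chi\big(y'/\Delta-(\frac12,\frac12)\big)$ and

$$h_i(y')=\bar\chi\,\mathrm{dig}_i(y_2')+(1-\bar\chi)\,\mathrm{dig}_i(y_1').$$

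Define each coordinate of $\kappa$ in the same way from $\mathrm{mark}$. The displacement from the code is at most $\Delta/8$, so (4) gives (C1). Condition (C2) holds as before.

We may again assume that $z$ has at most one non-integer coordinate. Then $\ell_1\ell_2=0$. Also, $w_j$ has integer digits whenever $\ell_j<1$. There are three cases.

- If $\ell_1,\ell_2<1$, both coordinates satisfy (5), and so does any convex combination of their readings.
- If $\ell_1=1$, then $\ell_2=0$ and $w_2$ has integer digits. By periodicity, $\bar\chi=\chi((w_1,0)+b_1(w_1))$. Either Lemma (5) yields a solution, or $\bar\chi=1$ and the reader uses only the second coordinate, which satisfies (5).
- If $\ell_2=1$, the argument is symmetric, with $\bar\chi=0$.

As in part (a), the Lipschitz bound on the readers gives (C3). $\square$

***Proof of Corollary (1).*** Combining the construction, the adversary and Theorem (1)(ii) gives a polynomial-size algorithm for the sampled instance. Its success probability is negligible by Assumption (1).

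Coupling $F(x)$ with $F_0(x)$ gives $W_1(F_\#\mu,F_{0\#}\mu)\le\mathbb E_\mu\|F(x)-F_0(x)\|$. Theorem (1)(i) and the triangle inequality give the translation bound.

Finally, drawing a sample from $\mu$ or $\nu$ is itself an efficient attack. So each cycle error exceeds $\epsilon$ with negligible probability, and it never exceeds one. $\square$

***Proof of Theorem (2).*** We build a channel for $\|\cdot\|_1$ with tolerance $\delta=\epsilon/4$, for $(q,p)=(k,d)$ and for $(q,p)=(d,k)$. Put

$$D=p+q,\qquad r=\lceil p/q\rceil\le\rho,\qquad\alpha=\frac{\delta}{48\rho^2}.$$

Choose $c_0$ so that Fact (1)(b) gives $m\le\alpha D/4$. Take the matrix of Lemma (3)(b), and apply Lemma (2) with $s=\lceil\alpha D\rceil$ and $\beta=c\alpha$. The Lipschitz constant of $R$ then depends only on $\epsilon$ and $\rho$.

Give each payload coordinate $i$ its own slot $(j(i),l(i))\in\{1,\dots,q\}\times\{1,\dots,r\}$. Let $z=R((N-1)(y,x))$. Let $E_j$ be the code with cover digit $z_j$ and with the rounded payload coordinates in their slots. Empty slots hold zero. Set

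$$h_i(y')=\mathrm{dig}_{l(i)}(y'_{j(i)}),\qquad\kappa_i(y')=\mathrm{mark}(y'_{j(i)}).$$

Conditions (C1) and (C2) follow as before.

Unless we obtain a solution, at most $2s-1\le3\alpha D$ coordinates of $z$ are non-integers. Each spoils one code, and hence at most $\rho$ payload coordinates. Since $D\le2\rho p$, the spoiled fraction of the payload is at most $6\alpha\rho^2$. By (5), at $E(y,x)$ we have

$$\|h-x\|_1+\|\mathbf 1-\kappa\|_1\le\delta/4+12\alpha\rho^2=\delta/2.$$

Each reader is Lipschitz in $\|\cdot\|_1$ with constant $(2/\Delta)(rq/p)\le4\rho/\Delta$. So (C3) holds with noise level $\delta\Delta/(16\rho)$. As $N\le16/\delta$, half of this level is at least

$$\frac{\epsilon}{128\rho}\Big(\frac{\epsilon}{64}\Big)^{\rho+2}\ge\Big(\frac{\epsilon}{128}\Big)^{\rho+3}=\sigma.$$

The proof of Theorem (1), applied to these channels in the norm $\|\cdot\|_1$, now gives (i) and (ii).

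Let $F^*,G^*$ be defined by (2) from the exact channels. The same proof gives (i) and (ii) for them. The $\|\cdot\|_2$-Lipschitz constants of $E,h,\kappa$ depend only on $\epsilon$ and $\rho$, which gives the bounds in (iii). Using polynomially many more bits in Lemma (1) brings $F,G$ within $2^{-B}$ of $F^*,G^*$.

For the last claim, let $n=\lfloor c_0k\rfloor$. Let $S,P$ describe a uniformly random path through all of $\{0,1\}^n$ starting at $0$. Its last vertex is the only solution. Answers to queries reveal disjoint fragments of the path. Until the last vertex is revealed, it is uniform among the ends of the fragments not containing $0$, with isolated vertices counted as fragments. So $Q\le2^{n-2}$ calls to $S,P$ find it with probability $O((Q+1)2^{-n})$.

An evaluation of $F^*$ or $G^*$ takes $\mathrm{poly}(k)$ such calls, and so does the recovery of a solution from a violation. Adding the failure probability of the matrix and choosing $c_1$ small enough proves the claim. $\square$

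***Proof of Theorem (3).*** (a) Every affine piece of $G$ has rational coefficients of polynomial bit length. Project its image onto any set $J$ of $k+1$ coordinates. By Cramer's rule, the projection lies in a hyperplane $\sum_{i\in J}n_it_i=n_0$ with integer coefficients. The $n_i$, $i\in J$, are not all zero, and are bounded by a computable $H=2^{\mathrm{poly}}$.

Choose a rational $0<\zeta\le\min\{\eta,1/(4dH)\}$ and put $z_i=\frac12+\zeta^i$. The sum $\sum_{i\in J}n_i\zeta^i$ is nonzero, because its first nonzero term dominates the rest. Its absolute value is at most $\frac14$, so it is not in $\frac12\mathbb Z$. Hence $z$ satisfies none of the hyperplane equations. It follows that every value of $G$ agrees with $z$ in at most $k$ coordinates.

Let $\pi$ be the projection onto $I^d$, and consider the map

$$x\mapsto\pi\big(x+z-G(F(x))\big).$$

It is a self-map of the cube given by a circuit with addition, rational scaling, min and max. Computing an exact fixed point of such a circuit is in PPAD [20]. At a fixed point, $G(F(x))_i<z_i$ forces $x_i=1$, and $G(F(x))_i>z_i$ forces $x_i=0$. One of these holds for at least $d-k$ indices, and each gives an error of at least $\frac12-\eta$.

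(b) Let $x(t)$ run from $\mathbf 0$ to $\mathbf 1$ by raising one coordinate at a time. The function $F(x(t))-F(\mathbf 1-x(t))$ takes opposite values at the two endpoints. Both networks are $2^{\mathrm{poly}}$-Lipschitz. So bisection finds, in polynomial time, a $t$ at which the reconstructions of $x(t)$ and $\mathbf 1-x(t)$ differ by at most $\eta$. These two points are at uniform distance one, since $d\ge2$. One of them therefore has error at least $(1-\eta)/2$. $\square$

***Proof of Corollary (2).*** The upper bounds follow from Theorem (3) with $\eta<\frac12-\epsilon$. For hardness, apply Theorem (1)(ii) with $F_0=0$, $G_0=0$ and $\tau=0$. This reduction is deterministic. $\square$
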